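# Time-Varying Gaussian Process Bandit Optimization with General Kernels: Separating Learning from Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process bandit optimization with an arbitrary kernel, when the reward function drifts at rate $\epsilon$ under the Markov model of Bogunovic, Scarlett and Cevher. We add one parameter to their TV-GP-UCB algorithm, so that it disregards uncertainty that the drift would soon restore. Its expected regret is then $\tilde O(T\sqrt{(1+\gamma_M)/M}+T\epsilon^{1/3})$, where $\gamma_M$ is the time-invariant information gain at horizon $M=\min\{T,\lceil1/\epsilon\rceil\}$. A high-probability version holds with one further term, which we show is necessary. If $\gamma_N=\tilde O(N^c)$, the long-run regret per step is $\tilde O(\epsilon^{\min\{1/3,(1-c)/2\}})$, whereas the best earlier exponent was $(1-c)/(4-c)$. For every $c\in[0,1)$, the new exponent is optimal over this class of kernels. The main tool is a geometric fact: the near-maximizers of any centered Gaussian vector lie close to a subspace of polylogarithmic dimension.

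## 1 Introduction

An algorithm that optimizes a drifting function from noisy samples must learn the shape of the function and follow its maximizer. Learning is harder for richer kernels, and tracking is harder for faster drift.

Existing bounds for Gaussian process (GP) rewards entangle these two costs. They divide time into short blocks and charge the full complexity of the kernel in each one. In this paper, we show that this complexity need only be paid once per correlation time $1/\epsilon$. The remaining cost is of order $\epsilon^{1/3}$ per step, up to logarithmic factors, whatever the kernel.

**Related Work:** Bogunovic, Scarlett and Cevher [1] introduced the model and extended GP-UCB [2] to it. Their general bound was sharpened by Imamura *et al.* [3] and then by Mandl and Kekkonen [4], whose rates are the best that we know of. The table lists the exponent of $\epsilon$ in the long-run regret per step, so larger is better.

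| | Any kernel with $\gamma_N=\tilde O(N^c)$ | Squared exponential |
|---|---|---|
| Bogunovic *et al.* [1] | $\frac{1-c}{2(3-c)}$ | $1/6$ |
| Imamura *et al.* [3] | $\frac{1-c}{5-2c}$ | $1/5$ |
| Mandl and Kekkonen [4] | $\frac{1-c}{4-c}$ | $1/4$ |
| This paper | $\min\{\frac13,\frac{1-c}{2}\}$ | $1/3$ |

The lower bound in [1] is $\Omega(T\epsilon)$. Bardou and Thiran [5] showed that linear regret is unavoidable for many other temporal kernels.

The principle of not exploring for short-lived information comes from predictive sampling [6]; see also the rate-distortion analysis of Min and Russo [7]. Our algorithm applies this principle to a confidence width. In the time-invariant setting, the geometry near the maximizer has been exploited for smooth priors [8, 9, 10] and for Brownian motion [11]. Nazarov's inequality [12] controls the Gaussian mass near the boundary of a polyhedron, and Shen [13] studies how many coordinates of a Gaussian vector lie near its maximum. We need to control the linear dimension of these coordinates rather than their number.

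**Contributions:** We give a regret bound for general kernels in which the costs of learning and tracking add. It holds under weaker assumptions than [1, Theorem 4.3], and needs no differentiability, stationarity or curvature. We prove algorithm-independent lower bounds corresponding to each of its terms. As an application, we obtain the exponent $1/3$ for every Matérn kernel in every dimension, compared with $2\nu/(8\nu+3d)$ for $\nu>2$ in [4].

## 2 Problem Statement

Let $D\subset[0,r]^d$ be compact. At each time $t=1,\dots,T$, the algorithm selects $x_t\in D$ and observes $y_t=f_t(x_t)+z_t$. The noise variables $z_t\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$.

**Model for the Reward Functions:** Let $k$ be a kernel with $k(x,x)\le1$, and let $g_1,g_2,\dots$ be independent samples from $\mathcal{GP}(0,k)$. Following [1], we set
$$f_1=g_1,\qquad f_{t+1}=\sqrt{1-\epsilon}\,f_t+\sqrt\epsilon\,g_{t+1}.\tag{1}$$
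The algorithm knows $k$, $\sigma$, $T\ge2$ and $\epsilon\in[0,1]$. We write
$$M=\min\{T,\lceil1/\epsilon\rceil\},$$
with the convention $1/0=\infty$.

**Regret:** We define $r_t=\max_xf_t(x)-f_t(x_t)$ and $R_T=\sum_{t\le T}r_t$. The notation $\tilde O(\cdot)$ suppresses logarithmic factors.

**Limitations of the TV-GP-UCB Bounds:** TV-GP-UCB maximizes the posterior mean plus a multiple of the posterior standard deviation. Theorem 4.3 of [1] states that, with high probability and for every $N\le T$,
$$R_T=\tilde O\big(\sqrt{T\tilde\gamma_T}\big)=\tilde O\Big(T\sqrt{\gamma_N/N+N^2\epsilon}\Big).\tag{2}$$
Here $\tilde\gamma_T$ and $\gamma_N$ are the time-varying and time-invariant maximum information gains.

The improved exponents in [3, 4] come from better estimates of $\tilde\gamma_T$, and this route has a limit. Repeatedly querying one point of unit prior variance leaves a posterior variance of order at least $\sqrt\epsilon$ there. Hence $\tilde\gamma_T=\Omega(T\sqrt\epsilon)$ (see also [5]), and the first bound in (2) cannot go below $T\epsilon^{1/4}$.

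## 3 Algorithm

The algorithm works on a finite set $\mathcal X\subseteq D$ of $n\ge2$ points, with kernel matrix $\mathbf K$. Let $\mu_t$ and $\mathbf C_t$ be the posterior mean and covariance of $f_t$ on $\mathcal X$, given the first $t-1$ observations. For a parameter $s>0$, define
$$w_t(x)^2=\big[\mathbf C_t(\mathbf C_t+s\mathbf K)^\dagger\mathbf C_t\big]_{xx},\tag{3}$$
where $\dagger$ denotes the pseudo-inverse.

This is the part of the posterior variance that would be removed by seeing the whole function $f_t+\sqrt s\,g$, where $g\sim\mathcal{GP}(0,k)$ is independent. Informally, it is the uncertainty whose resolution remains useful for $s/\epsilon$ steps. Setting $s=0$ gives TV-GP-UCB on $\mathcal X$.

> **Algorithm 1: TV-GP-UCB($s$)**
>
> **Require:** set $\mathcal X$, model $(k,\sigma,\epsilon)$, parameters $\beta$ and $s$.
>
> For $t=1,\dots,T$:
> 1. Select $x_t\in\arg\max_{x\in\mathcal X}\ \mu_t(x)+\sqrt\beta\,w_t(x)$.
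> 2. Observe $y_t$.
> 3. Compute $\mu_{t+1}$ and $\mathbf C_{t+1}$ under the model (1).

**Computational Complexity:** A Kalman filter updates the posterior in $O(n^2)$ operations per step. Direct evaluation of (3) takes $O(n^3)$ operations.

## 4 Theoretical Bounds

This section states the results. Their proofs are in the supplementary material.

### 4.1 Preliminary Definitions and Results

**Smoothness Assumptions:** For some $\alpha\in(0,1]$, $a\ge1$ and $b>0$, we assume that $f\sim\mathcal{GP}(0,k)$ satisfies
$$\Pr\Big(\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|^\alpha}>L\Big)\le ae^{-(L/b)^2}\qquad\text{for all }L\ge0.\tag{4}$$
The hypotheses of [1, Theorem 4.3] imply (4) with $\alpha=1$. By the theorems of Kolmogorov and Fernique, a Matérn kernel with any $\nu>0$ satisfies (4) for $\alpha<\min\{\nu,1\}$.

We use (4) only to discretize. We choose $\mathcal X$ so that every point of $D$ is within distance $T^{-1/\alpha}$ of it, which is possible with $n\le(2+r\sqrt d\,T^{1/\alpha})^d$.

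**Mutual Information:** As in [2], let
$$\gamma_N=\max_{x_1,\dots,x_N\in D}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j\le N}\big).$$

**Near-Maximizers of a Gaussian Vector:** The following lemma replaces the usual regularity conditions at the maximum.

**Lemma 4.1.** *Let $\phi(x)$, $x\in\mathcal X$, be any $n\ge2$ vectors in $\mathbb R^p$, and let $\theta\sim\mathcal N(0,I)$. Define the gaps*
$$\Delta_\theta(x)=\max_{x'}\langle\theta,\phi(x')\rangle-\langle\theta,\phi(x)\rangle .$$
*Let $m\ge1$ be an integer and $U=m(\log n+2)$. With probability at least $1-3e^{-m}$, there is a linear subspace $V$, depending on $\theta$, such that*
$$\dim V\le5U\qquad\text{and}\qquad\operatorname{dist}(\phi(x),V)\le46\,U\Delta_\theta(x)\quad\text{for all }x\in\mathcal X.$$

Thus, outside a few directions, the standard deviation of a point's reward is at most a polylogarithmic multiple of its gap. The drift needs nearly $1/\epsilon$ steps to close the gap through those other directions.

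**Algorithm-Independent Lower Bounds:** The kernels in the next theorem satisfy all the hypotheses of [1, Theorem 4.3], and do not depend on $T$ or $\epsilon$.

**Theorem 4.1.** *The following hold with constants $c_1,\epsilon_0>0$ that depend only on $\sigma$ and the kernel.*

1. *For each $c\in(0,1)$ and each integer $d>2c/(1-c)$, there is a kernel on $[0,1]^d$ with $\gamma_N=O(N^c\log N)$ for which every algorithm satisfies, for all $T$ and $\epsilon$,*
$$\mathbb E[R_T]\ge c_1\,\frac{T\,M^{-(1-c)/2}}{\log^6(2M)}.$$
2. *Let $k(x,x')=\frac12(1+\cos(x-x'))$ on $[0,2\pi]$, so that $\gamma_N=O(\log N)$. For $0<\epsilon\le\epsilon_0$, every algorithm satisfies*
$$\mathbb E[R_T]\ge c_1T\epsilon^{1/3}\qquad\text{if }T\ge\epsilon^{-2/3},$$
$$\Pr\big(R_T\ge c_1T^{5/6}\epsilon^{1/6}\big)\ge c_1/T\qquad\text{if }\epsilon^{-1/2}\le T\le\epsilon^{-1}.$$

### 4.2 Main Results

**General Regret Bounds:**

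**Theorem 4.2.** *Assume (4), fix $\delta\in(0,1)$, and run Algorithm 1 with $\beta=2\log(6n^2T^2/\delta)$. There is a constant $C$, depending only on $\sigma$, such that the following hold.*

1. *If $s=\max\{1/T,\min\{\epsilon^{1/3},(\epsilon^2T)^{1/3}\}\}$, then with probability at least $1-\delta$,*
$$R_T\le C\beta^6\Big(T\sqrt{\frac{1+\gamma_M}{M}}+T\epsilon^{1/3}+T^{5/6}\epsilon^{1/6}\Big)+b\sqrt{\log\frac{2aT}\delta}.\tag{5}$$
2. *If $s=\max\{1/T,\epsilon^{1/3}\}$ and $\delta=1/T$, then*
$$\mathbb E[R_T]\le C\beta^6\Big(T\sqrt{\frac{1+\gamma_M}{M}}+T\epsilon^{1/3}\Big)+ab.\tag{6}$$

*If $D=\mathcal X$ is finite, then (4) is not needed, and the terms involving $a$ and $b$ can be dropped.*

The first term is the average regret guaranteed by [2] for a time-invariant problem of length $M$, multiplied by $T$. By comparison, the second bound in (2) is informative only for $N\le\epsilon^{-1/2}$. The tracking term does not involve the kernel, and depends on the dimension only polynomially, through $\beta$.

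The third term of (5) is dominated by the others unless $\epsilon^{-1/2}<T<\epsilon^{-1}$. In that range, Theorem 4.1 shows that it cannot be removed from a bound with polylogarithmic dependence on $1/\delta$.

The proof uses blocks of length about $s/\epsilon$; as in [1], these appear only in the analysis. Within a block, we split the directions according to their posterior variance. Reducing a large variance is charged to a budget of order $\gamma_M$, which the drift replenishes once every $1/\epsilon$ steps. Among the directions of small variance, Lemma 4.1 shows that only a few matter.

**Applications to Specific Kernels:**

**Corollary 4.1.** *For fixed $d$ and $\sigma$, and with the parameters of (6), the following hold.*

1. *If $k$ satisfies (4) and $\gamma_N=\tilde O(N^c)$ with $c\in[0,1)$, then*
$$\mathbb E[R_T]=\tilde O\big(T^{(1+c)/2}+T\epsilon^{\min\{1/3,\,(1-c)/2\}}\big).$$
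*For each $c$, no algorithm achieves a larger exponent of $\epsilon$ for all such kernels and domains.*
2. *For the squared exponential kernel, and for the Matérn kernel with any $\nu>0$, we have $\mathbb E[R_T]=\tilde O(\sqrt T+T\epsilon^{1/3})$.*

*With the parameters of (5), both upper bounds hold with high probability after adding $\tilde O(T^{5/6}\epsilon^{1/6})$.*

For $0<\epsilon\le1/2$ and $T\ge1/\epsilon$, one can instead tune the algorithm for the horizon $\lceil1/\epsilon\rceil$ and restart it at that interval. Since (1) is stationary, the expected regret bounds then hold with logarithms of $1/\epsilon$ only, and without knowledge of $T$.

## 5 Conclusion

We have determined, for every polynomial growth rate of the information gain, the best exponent of $\epsilon$ that a general regret bound can have. Tracking is the dominant cost when $c<1/3$, and learning can dominate when $c>1/3$.

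This optimality is over a class of kernels, and an individual kernel may be easier. Our guarantees concern the modified width (3), not the original TV-GP-UCB rule. We have not optimized the factor $\beta^6$ or tested the algorithm numerically.

---

# Supplementary Material

## A Posterior Updates

Let $p$ be the rank of $\mathbf K$. Write $\mathbf K=\Phi\Phi^\top$, where $\Phi$ has rows $\phi(x)\in\mathbb R^p$, so that $\|\phi(x)\|\le1$. On $\mathcal X$, the model is $f_t(x)=\langle\theta_t,\phi(x)\rangle$, where $\theta_t$ follows (1) with $\mathcal N(0,I)$ innovations. Put $\phi_t=\phi(x_t)$.

The posterior of $\theta_t$ is Gaussian. Its covariances $\Sigma_t$ and $\Sigma_t^+$, before and after observing $y_t$, satisfy
$$\Sigma_1=I,\qquad\Sigma_t^+=\Sigma_t-\frac{\Sigma_t\phi_t\phi_t^\top\Sigma_t}{\sigma^2+\phi_t^\top\Sigma_t\phi_t},\qquad\Sigma_{t+1}=(1-\epsilon)\Sigma_t^++\epsilon I.\tag{7}$$
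In particular, $0\prec\Sigma_t\preceq I$. Since $\mathbf C_t=\Phi\Sigma_t\Phi^\top$ and $\Phi$ has full column rank, (3) becomes
$$w_t(x)^2=\phi(x)^\top\Sigma_t(\Sigma_t+sI)^{-1}\Sigma_t\,\phi(x).$$
Apply the inequality $z\le z^2/(z+s)+s$ to the eigenvalues of $\Sigma_t$. It shows that the posterior standard deviation of $f_t(x)-f_t(x')$ is at most
$$w_t(x)+w_t(x')+\sqrt s\,\|\phi(x)-\phi(x')\|.\tag{8}$$

Let $v_t=\operatorname{tr}(\Sigma_t-\Sigma_t^+)$ be the variance removed at time $t$.

**Lemma A.1.** *For every sequence of queries,*
$$\sum_{t\le T}v_t\le(1+\epsilon T)\big(2\gamma_M\lceil\log T\rceil+\sigma^{-2}\big).$$

*Proof.* Let $S_t=\operatorname{tr}(I-\Sigma_t^+)$ and $S_0=0$. By (7), $S_t=(1-\epsilon)S_{t-1}+v_t$. Hence $\sum_tv_t\le(1+\epsilon T)\max_tS_t$.

We have $(\Sigma_t^+)^{-1}=\Sigma_t^{-1}+\sigma^{-2}\phi_t\phi_t^\top$. Convexity of $1/z$ gives $\Sigma_{t+1}^{-1}\preceq(1-\epsilon)(\Sigma_t^+)^{-1}+\epsilon I$. By induction,
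$$(\Sigma_t^+)^{-1}\preceq I+W_t,\qquad W_t=\sigma^{-2}\sum_{u\le t}(1-\epsilon)^{t-u}\phi_u\phi_u^\top .$$
Since $1-(1+z)^{-1}\le\log(1+z)$, it follows that $S_t\le\log\det(I+W_t)$.

The function $W\mapsto\log\det(I+W)$ is monotone and subadditive on positive semidefinite matrices. The most recent $M\lceil\log T\rceil$ terms of $W_t$, taken in groups of $M$, therefore contribute at most $2\gamma_M\lceil\log T\rceil$. If older terms exist, then $M\ge1/\epsilon$, so their weights are at most $1/T$. They contribute at most their total trace, which is at most $\sigma^{-2}$. ∎

## B Near-Maximizers (Lemma 4.1)

We repeatedly subdivide the cones on which the maximizer is constant. Using an entropy budget to control the covariance of each piece is in the spirit of [14].

We use two classical facts. Linear images of log-concave measures are log-concave. Also, a nonnegative variable $X$ with a log-concave density satisfies $\mathbb E[X^2]\le2(\mathbb EX)^2$ [15], so its standard deviation is at most its mean.

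After removing duplicates, we may assume that the vectors $\phi(x)$ are distinct. If only one remains, the claim is trivial.

**Nodes.** A node is a triple $(\bar x,\mathcal C,\ell)$ in which:

- $\mathcal C$ is a closed convex cone;
- $\Delta_\theta(\bar x)=0$ for all $\theta\in\mathcal C$;
- $\ell$ is a linear functional that is nonnegative on $\mathcal C$.

Its mass is $Z=\mathbb E[\mathbf 1_{\mathcal C}(\theta)e^{-\ell(\theta)}]$. We call it heavy if $Z\ge e^{-U}$, and light otherwise.

Fix a heavy node. Let $\pi$ have density $Z^{-1}\mathbf 1_{\mathcal C}e^{-\ell}$ with respect to $\mathcal N(0,I)$. This measure is log-concave. Denote its mean by $\bar\theta\in\mathcal C$, its covariance by $\Gamma$, and the eigenvalues of $\Gamma$ by $\lambda_i$.

The relative entropy of $\pi$ with respect to $\mathcal N(0,I)$ equals $\log(1/Z)-\ell(\bar\theta)$. Since Gaussians maximize entropy for a given covariance,
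$$\ell(\bar\theta)+\tfrac12\|\bar\theta\|^2+\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le U.\tag{9}$$
Every term on the left is nonnegative.

**The subspace of a heavy node.** If $\lambda_i\le1/4$, then $\lambda_i-1-\log\lambda_i\ge1/2$. By (9), there are at most $4U$ such eigenvalues. Let $V$ be spanned by their eigenvectors and $\phi(\bar x)$. Then $\dim V\le5U$.

For $x\ne\bar x$, put $\psi_x=\phi(\bar x)-\phi(x)$. Under $\pi$, the variable $\langle\psi_x,\theta\rangle=\Delta_\theta(x)$ is nonnegative and has a log-concave density. Its mean is therefore positive, and
$$\langle\psi_x,\bar\theta\rangle\ge(\psi_x^\top\Gamma\psi_x)^{1/2}\ge\tfrac12\operatorname{dist}(\phi(x),V).$$
For $\theta\in\mathcal C$, define
$$q(\theta)=\min_{x\ne\bar x}\frac{\langle\psi_x,\theta\rangle}{\langle\psi_x,\bar\theta\rangle}\ge0,$$
and put $\kappa=23U$. The preceding inequality gives
$$\kappa q(\theta)\ge1\quad\Longrightarrow\quad\operatorname{dist}(\phi(x),V)\le46U\Delta_\theta(x)\ \text{ for all }x.\tag{10}$$

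**Small values of $q$ are unlikely.** Let $0<u\le1$. Since $\mathcal C$ is a convex cone containing $\bar\theta$, we have $\mathcal C+u\bar\theta\subseteq\mathcal C\cap\{q\ge u\}$. A change of variables, Jensen's inequality and (9) give
$$\begin{aligned}\pi(q\ge u)&\ge\mathbb E_\pi\exp\big(-u\langle\bar\theta,\theta\rangle-\tfrac12u^2\|\bar\theta\|^2-u\ell(\bar\theta)\big)\\&\ge\exp\big(-\tfrac32u\|\bar\theta\|^2-u\ell(\bar\theta)\big)\ge e^{-3Uu}.\end{aligned}$$
Thus $\pi(q<u)\le3Uu$, which also holds trivially for $u>1$. Consequently,
$$\mathbb E_\pi e^{-\kappa q}=\int_0^\infty\kappa e^{-\kappa u}\pi(q<u)\,du\le3U/\kappa\le e^{-2}.\tag{11}$$

**Subdivision.** A heavy node has one child for each distinct functional $\ell'=\langle\psi_x,\cdot\rangle/\langle\psi_x,\bar\theta\rangle$, namely
$$\big(\bar x,\ \{\theta\in\mathcal C:\ell'(\theta)=q(\theta)\},\ \ell+\kappa\ell'\big).$$
Each child is again a node. The children's cones cover $\mathcal C$ and overlap only in null sets. By (11), their total mass is at most $e^{-2}Z$. Light nodes have no children.

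Start from the roots $(\bar x,\{\theta:\Delta_\theta(\bar x)=0\},0)$, whose masses sum to one, and subdivide to depth $m$. The nodes at depth $m$ have total mass at most $e^{-2m}$. There are at most $2n^m$ nodes of smaller depth.

Given $\theta$, begin at a root whose cone contains it. At a heavy node of depth less than $m$, stop if $\kappa q(\theta)\ge1$; then (10) gives the required subspace. Otherwise, move to a child whose cone contains $\theta$. Each move increases $\ell(\theta)$ by less than one.

If this procedure fails, it reaches a light node or a node of depth $m$, with $\theta\in\mathcal C$ and $\ell(\theta)\le m$. For a given node, that event has probability at most $e^mZ$. The total failure probability is therefore at most
$$e^m\big(2n^me^{-U}+e^{-2m}\big)=3e^{-m}.\qquad∎$$

## C Analysis of TV-GP-UCB($s$) (Theorem 4.2)

In this section, $C$ denotes constants that depend only on $\sigma$. Both choices of $s$ satisfy $\max\{\epsilon,1/T\}\le s\le1$. Until the final paragraph, we measure regret against the maximum over $\mathcal X$. We abbreviate $w_t=w_t(x_t)$.

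### C.1 Instantaneous regret

We work on the intersection of three events.

**(E1)** For all $t\le T$ and $x,x'\in\mathcal X$, the difference $f_t(x)-f_t(x')$ exceeds $\mu_t(x)-\mu_t(x')$ by at most $\sqrt\beta$ times the quantity (8).

**(E2)** For all $u<t\le T$, and all $\psi$ of the form $\phi(x)$ or $\phi(x)-\phi(x')$,
$$\big|\langle\psi,\theta_t-(1-\epsilon)^{(t-u)/2}\theta_u\rangle\big|\le\sqrt{\beta\epsilon(t-u)}\,\|\psi\|.$$
In addition, $|f_t(x)|\le\sqrt\beta$ for all $t\le T$ and $x\in\mathcal X$.

**(E3)** For each $t\le T$, there is a subspace $V$ with $\dim V\le5\beta^2$ and $\operatorname{dist}(\phi(x),V)\le46\beta^2\Delta_{\theta_t}(x)$ for all $x$.

Gaussian tail bounds give failure probabilities of at most $n^2Te^{-\beta/2}$ for (E1) and $n^2T^2e^{-\beta/2}$ for (E2). For (E3), apply Lemma 4.1 with $m=\lceil\beta/2\rceil$, for which $U\le\beta^2$. Its failure probability is at most $3Te^{-\beta/2}$.

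Let $\lambda_0=c_0\beta^{-5}$, where $c_0>0$ is a small constant depending only on $\sigma$. If $s>\lambda_0$, then (E2) already gives
$$R_T\le2\sqrt\beta\,T\le C\beta^6Ts.\tag{12}$$
We may thus assume that $s\le\lambda_0\le1/2$.

Divide time into consecutive blocks of length $N=\min\{T,\lfloor s/\epsilon\rfloor\}$, with the last possibly shorter. For a vector $\theta$ with maximizer $\bar x$, define
$$\Lambda(\theta)=\max_x\Big\{8\sqrt{\beta s}\,\|\phi(x)-\phi(\bar x)\|-\Delta_\theta(x)\Big\}\in\big[0,16\sqrt{\beta s}\big].\tag{13}$$

Fix a block $B$ with first time $\tau$, and let $\bar x$, $\Delta$ and $\Lambda$ refer to $\theta_\tau$. For $t\in B$, put $\rho=(1-\epsilon)^{(t-\tau)/2}\ge1/2$. By (E2) and (13),
$$|f_t(\bar x)-f_t(x)-\rho\Delta(x)|\le\sqrt{\beta s}\,\|\phi(x)-\phi(\bar x)\|\le\tfrac18(\Delta(x)+\Lambda).\tag{14}$$
By (E1), the selection rule and (13),
$$f_t(\bar x)-f_t(x_t)\le2\sqrt\beta\,w_t+\tfrac18(\Delta(x_t)+\Lambda).\tag{15}$$
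Together, these give $\frac12\Delta(x_t)\le2\sqrt\beta\,w_t+\frac14(\Delta(x_t)+\Lambda)$. Also, (14) implies that $f_t(x)-f_t(\bar x)\le\Lambda/8$ for every $x$. We conclude that
$$\Delta(x_t)\le8\sqrt\beta\,w_t+\Lambda,\qquad r_t\le3\sqrt\beta\,w_t+\Lambda.\tag{16}$$

### C.2 The widths within a block

The next lemma is a deterministic statement about the recursion (7). It can therefore be applied to a subspace that depends on the unknown reward function.

**Lemma C.1.** *Let $0<s\le1/2$, let $B=\{\tau,\dots,\tau'\}$ satisfy $(\tau'-\tau)\epsilon\le s$, and put $v_B=\sum_{t\in B}v_t$. For any queries, any subspace $V$ and any $\lambda\in[s,1]$,*
$$\sum_{t\in B}w_t^2\le8(1+\sigma^2)\Big[\Big(\dim V+\mathbf 1\{\lambda<1\}\frac{v_B}\lambda\Big)\log\Big(1+\frac1s\Big)+\frac\lambda{\sigma^2}\sum_{t\in B}\operatorname{dist}(\phi_t,V)^2\Big].$$

*Proof.* We introduce an auxiliary Gaussian model in which the queries are fixed in advance. In it, $\theta_\tau\sim\mathcal N(0,\Sigma_\tau)$, the state follows (1), and $y_t=\langle\phi_t,\theta_t\rangle+z_t$ for $t\in B$. Its posterior covariances are the given matrices $\Sigma_t$. Write $y_B=(y_t)_{t\in B}$, and let $Y=\theta_{\tau'}+\sqrt s\,g$ with an independent $g\sim\mathcal N(0,I)$.

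*Step 1: From widths to information.* Let $\Gamma_t$ be the covariance of $Y$ given $y_\tau,\dots,y_{t-1}$. For $t\in B$, put $\rho_t^2=(1-\epsilon)^{\tau'-t}\in[1-s,1]$. Then
$$\Gamma_t=\rho_t^2\Sigma_t+(1-\rho_t^2+s)I\preceq2(\Sigma_t+sI),\qquad\Gamma_t-\Gamma_{t+1}=\rho_t^2(\Sigma_t-\Sigma_t^+).$$
All the matrices $\Gamma_t$ lie between $sI$ and $(1+s)I$. By (7) and the inequality $-\log z\ge1-z$,
$$\log\frac{\det\Gamma_t}{\det\Gamma_{t+1}}\ge\operatorname{tr}\big(\Gamma_t^{-1}(\Gamma_t-\Gamma_{t+1})\big)\ge\frac{w_t^2}{4(1+\sigma^2)}.$$
Summing over the block gives $\sum_{t\in B}w_t^2\le8(1+\sigma^2)I(Y;y_B)$.

Let $P$ project onto the eigenvectors of $\Sigma_\tau$ with eigenvalues greater than $\lambda$. Let $Q=I-P$, and let $\Pi$ project onto $QV$. Define
$$G=\big((P\theta_t)_{t\in B},Pg\big),\qquad H=(\Pi\theta_t)_{t\in B}.$$
Since $PY$ is a function of $G$, the chain rule gives
$$I(Y;y_B)\le I(PY;y_B)+I(QY;G,H)+I(QY;y_B\mid G,H).\tag{17}$$

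*Step 2: Directions of large variance.* If $\lambda=1$, then $P=0$ and the first term of (17) vanishes. Otherwise, let $A$ and $A'$ be the compressions of $\Gamma_\tau$ and $\Gamma_{\tau'+1}$ to the range of $P$. We have $A\succeq\lambda I$, because $\Gamma_\tau\succeq\Sigma_\tau$. We also have $A'\preceq A$ and $\operatorname{tr}(A-A')\le v_B$.

The eigenvalues $\zeta_i$ of $A^{-1}A'$ thus lie in $[s/(1+s),1]$ and satisfy $\sum_i(1-\zeta_i)\le v_B/\lambda$. On that interval, convexity gives $-\log\zeta\le(1+s)(1-\zeta)\log(1+1/s)$. Hence
$$I(PY;y_B)=-\tfrac12\sum_i\log\zeta_i\le\frac{v_B}\lambda\log(1+1/s).$$

*Step 3: The low-dimensional part.* The projection $P$ commutes with $\Sigma_\tau$, and the innovations are isotropic. Hence $G$ is independent of $(QY,H)$, and
$$I(QY;G,H)=I(QY;H)\le I(Y;H).$$

Regress the innovations in the block on $\theta_{\tau'}-\rho_\tau\theta_\tau$. This expresses each $\theta_t$ as a combination of $\theta_\tau$ and $\theta_{\tau'}$ with scalar coefficients, plus a bridge process independent of $(\theta_\tau,\theta_{\tau'},g)$. Therefore $I(Y;H)\le I(Y;\Pi\theta_\tau,\Pi\theta_{\tau'})$.

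Conditioning on these two projections changes the covariance of $Y$ by a matrix of rank at most $2\dim V$. Both covariances lie between $sI$ and $(1+s)I$. It follows that
$$I(QY;G,H)\le\dim V\cdot\log(1+1/s).$$

*Step 4: The remainder.* Put $u_t=(Q-\Pi)\phi_t$. Then
$$\|u_t\|=\operatorname{dist}(Q\phi_t,QV)\le\operatorname{dist}(\phi_t,V).$$
Given $(G,H)$, the observation $y_t$ is a known quantity plus $\langle u_t,\theta_t\rangle+z_t$. Since $u_t$ lies in the range of $Q$, the variance of $\langle u_t,\theta_t\rangle$ is at most $(\lambda+s)\|u_t\|^2\le2\lambda\|u_t\|^2$. Subadditivity of entropy and independence of the noise give
$$I(QY;y_B\mid G,H)\le\sum_{t\in B}\tfrac12\log\big(1+2\lambda\sigma^{-2}\|u_t\|^2\big)\le\frac\lambda{\sigma^2}\sum_{t\in B}\|u_t\|^2.$$
Substituting the three estimates into (17) proves the lemma. ∎

Take the subspace $V$ that (E3) provides at time $\tau$. By (16),
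$$\operatorname{dist}(\phi_t,V)^2\le C\beta^4(\beta w_t^2+\Lambda^2).$$
Apply Lemma C.1 with $\lambda=\lambda_0$, noting that $\log(1+1/s)\le\beta$. For sufficiently small $c_0$, the coefficient of $\sum_{t\in B}w_t^2$ on the right is at most $1/2$. Moving that term to the left yields
$$\sum_{t\in B}w_t^2\le C\big(\beta^3+\beta^6v_B+N\Lambda^2/\beta\big).\tag{18}$$
By (16) and the Cauchy–Schwarz inequality,
$$\sum_{t\in B}r_t\le C\big(\beta^2\sqrt N+\beta^{7/2}\sqrt{Nv_B}+N\Lambda\big).$$

There are at most $2T/N$ blocks. Moreover, $1/N\le1/T+2\epsilon/s$ and $1+\epsilon T\le3T/M$. Summing over the blocks, with Cauchy–Schwarz and Lemma A.1, gives
$$R_T\le C\beta^4\Big(T\sqrt{\frac{1+\gamma_M}M}+T\sqrt{\frac\epsilon s}\Big)+CN\sum_\tau\Lambda(\theta_\tau),\tag{19}$$
where $\tau$ ranges over the first times of the blocks.

### C.3 The cost of the ignored uncertainty

The bound in (13) is of order $\sqrt s$. We now show that the average of $\Lambda$ is of order $s$, up to logarithmic factors. We use the familiar device of studying near-maximizers by perturbing the field; see, for example, [16].

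Let $h(\theta)=\max_x\langle\theta,\phi(x)\rangle$, which is 1-Lipschitz. For fixed $\theta$, any $\rho\in[0,1]$, any $\omega\ge11\sqrt{\beta s}$ and $g\sim\mathcal N(0,I)$, we claim that
$$\Lambda(\theta)\le2\big(\mathbb E_gh(\rho\theta+\omega g)-\rho h(\theta)\big).\tag{20}$$
To prove this, fix $x$. Evaluate the perturbed field at $x$ if $\langle g,\phi(x)-\phi(\bar x)\rangle>0$, and at $\bar x$ otherwise. This gives
$$\mathbb E_gh(\rho\theta+\omega g)\ge\rho h(\theta)-\tfrac12\Delta_\theta(x)+\frac\omega{\sqrt{2\pi}}\|\phi(x)-\phi(\bar x)\|.$$
Since $22/\sqrt{2\pi}>8$, maximizing over $x$ proves (20).

**In expectation.** Take $\rho=1$ and $\omega=11\sqrt{\beta s}$. By homogeneity of $h$ and the bound $\mathbb Eh(\theta_\tau)\le\sqrt{2\log n}$,
$$\mathbb E\Lambda(\theta_\tau)\le2\big(\sqrt{1+\omega^2}-1\big)\mathbb Eh(\theta_\tau)\le121\beta^{3/2}s.\tag{21}$$

**With high probability.** Suppose that $s\le\epsilon T$, so that $s/2\le N\epsilon\le s$. Put $L=\lceil484\beta\rceil$, and take $c_0$ small enough that $Ls\le1$. Set $\rho^2=(1-\epsilon)^{LN}$ and $\omega^2=1-\rho^2$. Then
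$$121\beta s\le LN\epsilon/2\le\omega^2\le LN\epsilon.$$

Split the first times of the blocks into at most $\min\{L,T\}$ arithmetic progressions of step $LN$. Let $\vartheta_0,\dots,\vartheta_q$ be the states along one progression, so that $q\omega^2\le\epsilon T$. Summing (20) gives
$$\tfrac12\sum_{i<q}\Lambda(\vartheta_i)\le\sum_{i<q}\Big(\mathbb E[h(\vartheta_{i+1})\mid\vartheta_i]-h(\vartheta_{i+1})\Big)+h(\vartheta_q)-h(\vartheta_0)+(1-\rho)\sum_{i<q}h(\vartheta_i).$$

An $\omega$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $\omega^2$ [17, Theorem 5.5]. The first sum on the right is a martingale with such increments. It is thus at most $\sqrt{\beta\epsilon T}$, except with probability $e^{-\beta/2}$.

On (E2), the remaining terms on the right total at most $\sqrt{\beta\epsilon T}+2\sqrt\beta\,\epsilon T$. Also, $\Lambda(\vartheta_q)\le16\sqrt{\beta\epsilon T}$ by (13). Summing over the progressions, we find that on (E2), outside an event of probability at most $Te^{-\beta/2}$,
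$$N\sum_\tau\Lambda(\theta_\tau)\le20NL\sqrt\beta\big(\sqrt{\epsilon T}+\epsilon T\big)\le C\beta^{3/2}\big(s\sqrt{T/\epsilon}+Ts\big).\tag{22}$$

### C.4 Proof of (5) and (6)

The four failure probabilities sum to at most $3n^2T^2e^{-\beta/2}=\delta/2$. For (5), there are three cases.

- If $\epsilon<T^{-2}$, then $s=1/T$ and $T\sqrt{\epsilon/s}\le\sqrt T$. The last term of (19) is at most $C\sqrt{\beta T}$ by (13).
- If $T^{-2}\le\epsilon\le T^{-1}$, then $s=(\epsilon^2T)^{1/3}\le\epsilon T$, so (22) applies. Here $T\sqrt{\epsilon/s}=s\sqrt{T/\epsilon}=T^{5/6}\epsilon^{1/6}\ge Ts$.
- If $\epsilon>T^{-1}$, then $s=\epsilon^{1/3}\le\epsilon T$, so (22) applies. Each of $T\sqrt{\epsilon/s}$, $s\sqrt{T/\epsilon}$ and $Ts$ is at most $T\epsilon^{1/3}$.

In each case, (12) or (19) gives the first part of (5), since $\sqrt T\le T/\sqrt M$.

For (6), we have $T\sqrt{\epsilon/s}\le T\epsilon^{1/3}$ and $Ts\le1+T\epsilon^{1/3}$. On the events (E1)–(E3), use (12) or (19), and take expectations with (21). By Cauchy–Schwarz, the complement contributes at most
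$$2T\sqrt\delta\,\big(\mathbb E\max_{x\in\mathcal X}f_1(x)^2\big)^{1/2}\le C\sqrt{\beta T}.$$

Finally, let $L_t$ be the Hölder constant of $f_t$ in (4). Restricting the maximum to $\mathcal X$ loses at most $\frac1T\sum_tL_t$ in total. This quantity has expectation at most $ab$, and is at most $b\sqrt{\log(2aT/\delta)}$ with probability at least $1-\delta/2$. ∎

## D Applications to Specific Kernels (Corollary 4.1)

The upper bound in part 1 follows from Theorem 4.2 and the inequality
$$M^{-(1-c)/2}\le T^{-(1-c)/2}+\epsilon^{(1-c)/2}.$$
Optimality follows from part 2 of Theorem 4.1 when $c\le1/3$, and from part 1 when $c>1/3$. For the squared exponential kernel, $\gamma_N=O((\log N)^{d+1})$ [2, Theorem 5], so we may take $c=0$.

For the Matérn kernel, we remove the term involving $\gamma_M$ by enlarging $V$. Constants may now depend on $k$ and $D$.

The spectral density satisfies $S(\xi)\asymp(1+\|\xi\|^2)^{-\nu-d/2}$. We identify $\phi(x)$ with the function $e^{i\langle\xi,x\rangle}$ in $L^2(S)$, viewed as a real Hilbert space. Projecting an approximating subspace onto the span of $\phi(\mathcal X)$ increases neither its dimension nor its distance to these vectors.

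We need two standard estimates (see [18]), whose proofs we include.

**(a) Separated points.** *If $0<h\le1$ and the points $x_j$ are at mutual distance at least $h$, then $\|\sum_ju_j\phi(x_j)\|\ge c_*h^\nu\|u\|$ for all real vectors $u$, where $c_*>0$ is a constant.*

Take a smooth $\chi$ supported in the open unit ball, with $\chi(0)=1$. By Fourier inversion,
$$\|u\|^2=\sum_{j,l}u_ju_l\,\chi\Big(\frac{x_j-x_l}h\Big)\le C\int\Big|\sum_ju_je^{i\langle\xi,x_j\rangle}\Big|^2h^d|\hat\chi(h\xi)|\,d\xi .$$
The claim follows from $h^d|\hat\chi(h\xi)|\le Ch^d(1+h^2\|\xi\|^2)^{-\nu-d/2}\le Ch^{-2\nu}S(\xi)$.

**(b) Nearby points.** *The vectors $\phi(x)$ with $\|x-x_0\|\le h$ lie within $Ch^\nu$ of a subspace of dimension at most $C$.*

Fix an integer $q>\nu$. On $\{\|\xi\|\le1/h\}$, replace the factor $e^{i\langle\xi,x-x_0\rangle}$ by its Taylor polynomial of degree $q-1$. Elsewhere, replace it by zero. These approximations span a space of bounded dimension, and the squared error is at most
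$$C\int\min\{1,(h\|\xi\|)^{2q}\}\,\|\xi\|^{-2\nu-d}\,d\xi\le Ch^{2\nu}.$$

**Refining a subspace.** Suppose that $A\subseteq\mathcal X$, and that $\phi(A)$ lies within distance $\eta>0$ of a subspace of dimension at most an integer $L\ge1$. We claim that, for every $\zeta\in(0,1]$, it lies within $\zeta\eta$ of a subspace of dimension at most $CL\zeta^{-d/\nu}$.

Put $h=(2\eta/c_*)^{1/\nu}$, and first suppose that $h\le1$. If $A$ contained $2L$ points at mutual distance at least $h$, then by (a) all eigenvalues of their Gram matrix would be at least $4\eta^2$. Their squared distances to any subspace of dimension at most $L$ would then sum to at least $4L\eta^2$. This contradicts the upper bound $2L\eta^2$.

Thus $2L$ balls of radius $h$ cover $A$. If $h>1$, a bounded number of such balls cover all of $D$. In either case, cover each ball by $O(\zeta^{-d/\nu})$ balls of radius $(\zeta\eta/C)^{1/\nu}$, apply (b), and add the resulting subspaces. This proves the claim.

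**Completing the proof.** In a given block, apply the claim to the sets
$$A_j=\{x:\Delta(x)\le2^j/T\},\qquad0\le j\le\lceil\log_2(2T\sqrt\beta)\rceil .$$
On (E2), the last of these is all of $\mathcal X$. By (E3), we may take $\eta=46\beta^22^j/T$ and $L=\lceil5\beta^2\rceil$.

Choose $\zeta=c'\beta^{-5/2}$ for a small constant $c'$. The sum $V'$ of the resulting subspaces satisfies
$$\dim V'\le C\beta^{3+5d/(2\nu)},\qquad\operatorname{dist}(\phi(x),V')\le92c'\beta^{-1/2}\big(\Delta(x)+1/T\big).$$
Use Lemma C.1 with $V'$ and $\lambda=1$, together with (16). For small $c'$, this replaces (18) by
$$\sum_{t\in B}w_t^2\le C\big(\beta\dim V'+N(\Lambda+1/T)^2/\beta\big).$$
Hence $R_T\le\tilde O(\sqrt T+T\sqrt{\epsilon/s})+CN\sum_\tau\Lambda(\theta_\tau)$, and the arguments of Sections C.3 and C.4 apply unchanged. ∎

## E Lower Bounds (Theorem 4.1)

### E.1 Proof of part 1

We use disjoint bumps, as in the non-Bayesian lower bounds of [19]. To obtain a single prior that is hard at every scale, we place bumps of different sizes on competing plateaus.

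**The kernel.** For $j\ge1$, let
$$u_j=j^{-3},\qquad K_j=\lceil2^{cj}\rceil,\qquad A_j=2^{-(1-c)j/2}.$$
Choose disjoint cubes in $[0,1]^d$, where the $j$-th has side $1/(2j^2)$. Its concentric cube of half the side is called plateau $j$.

Let $\chi_j$ be a smooth $[0,1]$-valued function supported in the $j$-th cube, equal to one on the plateau, with gradient $O(j^2)$. Inside the plateau, place $K_j$ smooth $[0,1]$-valued bumps $\psi_{j,i}$ with disjoint supports, maximum one and gradients $O(j^2K_j^{1/d})$. Let $k$ be the covariance of
$$f=\frac12\sum_{j\ge1}\Big[(\zeta_1u_j-\zeta_2u_j^2)\chi_j+A_j\sum_{i\le K_j}\xi_{j,i}\psi_{j,i}\Big],$$
where all the coefficients $\zeta_1,\zeta_2,\xi_{j,i}$ are independent standard normals. Then $0\le k\le1$. Under (1), the coefficients evolve independently.

Almost surely, $\max_i|\xi_{j,i}|=O(\sqrt j)$. The product $A_jK_j^{1/d}$ decays exponentially, because $d>2c/(1-c)$. The summands therefore have disjoint supports and $C^1$ norms tending to zero, so $f\in C^1$. Fernique's theorem gives a Gaussian tail for its $C^1$ norm, as required.

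Splitting the bumps at level $\log_2N$ writes $k$ as a kernel of rank $O(N^c)$ plus a kernel with diagonal at most $N^{c-1}$. Subadditivity of the log-determinant gives $\gamma_N=O(N^c\log N)$.

**Selecting a plateau.** Fix $t\le T$. Let $j$ be the least integer with $2^j\ge C_0M\log^2(2M)$, where $C_0$ is a large constant. Let $F$ be $f_t$ with the bumps of level $j$ removed. We show that, with probability $\Omega(j^{-4})$, the function $F$ attains its maximum throughout plateau $j$.

Put $\eta_l=u_l-u_{l+1}\asymp l^{-4}$. These gaps decrease, so $|u_l-u_j|\ge\max\{\eta_l,\eta_j\}$ for $l\ne j$. The variable $\sup_l\eta_l^{-2}A_l\max_i|\xi_{l,i}|$ is almost surely finite. Fix $z_0\ge1$ above its median.

Let $\mathcal E$ be the event that the coefficients at time $t$ satisfy
$$\sup_{l\ne j}\eta_l^{-2}A_l\max_i|\xi_{l,i}|\le z_0,\qquad2z_0\le\zeta_2\le2z_0+1,\qquad|u^*-u_j|\le\eta_j/4,$$
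where $u^*=\zeta_1/(2\zeta_2)$. By independence, $\Pr(\mathcal E)=\Omega(j^{-4})$.

The plateau coefficients are $H_l=\zeta_1u_l-\zeta_2u_l^2=\zeta_2\big((u^*)^2-(u_l-u^*)^2\big)$. On $\mathcal E$, we have $H_j>0$ and, for $l\ne j$,
$$H_j-H_l\ge\tfrac12\zeta_2(u_l-u_j)^2\ge A_l\max_i|\xi_{l,i}|.$$
Thus $F$ is maximal throughout plateau $j$ on $\mathcal E$.

**The algorithm misses the best bump.** Condition on the algorithm's random seed and on the entire trajectories of all coefficients other than the $\xi_{j,i}$. This determines whether $\mathcal E$ occurs. Write $K=K_j$, and let $X_i$ be the value of $\xi_{j,i}$ at time $t$.

After known terms are subtracted, the observation at time $u$ measures a single bump coefficient, with a multiplier in $[0,A_j]$. Denote its index by $I_u$. If the query meets no bump of level $j$, take $I_u=1$ and multiplier zero.

Let $\mathcal F_u$ be the history through time $u<t$. Given $\mathcal F_u$, the $X_i$ are independent, with distributions $\mathcal N(m_i(u),1-V_i(u))$. Each $m_i$ is a martingale with conditionally Gaussian increments and predictable quadratic variation $V_i$. The observation at time $u$ changes only $V_{I_u}$, increasing it by at most $\sigma^{-2}A_j^2(1-\epsilon)^{t-u}$. Hence
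$$\sum_iV_i(t-1)\le\sigma^{-2}A_j^2M.\tag{23}$$

Let $\bar\Phi$ be the standard normal tail, and define $q$ by $\bar\Phi(q)=1/K$. For large $C_0$, we have $1\le q\le\sqrt{2\log K}$, and Mills' ratio gives $\bar\Phi(q\pm1/q)=\Theta(1/K)$. Set
$$V_*=\frac1{4q^2\log K},\qquad\tau_i=\max\{0\le u\le t-1:V_i(u)\le V_*\}.$$
Since $V_i$ is predictable and nondecreasing, $\tau_i$ is a stopping time. Optional stopping of the exponential martingale gives
$$\Pr\big(m_i(\tau_i)>1/q\big)\le e^{-1/(2q^2V_*)}=K^{-2}.$$
When $m_i(\tau_i)\le1/q$, we have $\Pr(X_i>q\mid\mathcal F_{\tau_i})\le\bar\Phi(q-1/q)$.

The event $\mathcal S_i=\{\tau_i<t-1\}\cup\{I_t=i\}$ belongs to $\mathcal F_{\tau_i}$. By (23), at most $1+A_j^2M/(\sigma^2V_*)$ of these events occur. Therefore
$$\begin{aligned}\Pr(X_{I_t}>q)&\le\sum_i\Pr(\mathcal S_i,\ X_i>q)\\&\le\frac1K+\bar\Phi(q-1/q)\Big(1+\frac{A_j^2M}{\sigma^2V_*}\Big)=O\big(K^{-1}+j^2M2^{-j}\big).\end{aligned}$$
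This tends to zero as $C_0\to\infty$, uniformly in $M$. In contrast, $\Pr(\max_iX_i>q+1/q)$ is bounded below by a positive constant.

Fix $C_0$ large enough. With conditional probability $\Omega(1)$, we then have both $X_{I_t}\le q$ and $\max_iX_i>q+1/q$. On $\mathcal E$, these imply that $r_t\ge A_j/(2q)$. Hence
$$\mathbb E[r_t]=\Omega(j^{-9/2}A_j)=\Omega\big(M^{-(1-c)/2}\log^{-6}(2M)\big).$$
Summing over $t$ proves part 1. ∎

### E.2 Proof of part 2

This is a drifting linear bandit on a circle; see [20] for the time-invariant problem. We compare a trajectory with a slowly rotated copy, adapting the idea of shifted functions in [8].

Reveal the constant component of $f_t$ to the algorithm, and rescale by $\sqrt2$. It then suffices to treat
$$f_t(x)=\langle\theta_t,(\cos x,\sin x)\rangle$$
with an arbitrary fixed noise variance, which we again call $\sigma^2$.

We start the process from $\theta_1\sim\mathcal N(0,\kappa^2I)$, with $\kappa=1$ for the first claim and $\kappa=\sqrt{\epsilon T}$ for the second. We will show that, under this initial law,
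$$\mathbb E_\kappa[R_T]=\Omega\big(T(\epsilon/\kappa)^{1/3}\big).\tag{24}$$

In both cases, each coordinate of $\theta_t$ has variance in $[\kappa^2,2\kappa^2]$ for $t\le T$. The number $N_0=(\kappa/\epsilon)^{2/3}$ satisfies
$$\epsilon^{-1/2}\le N_0\le\min\{T,\kappa^2/\epsilon\}.$$
For small constants $c_2,c_3>0$, set
$$N=\lfloor c_2N_0\rfloor,\qquad h=c_3\sqrt{N\epsilon}/\kappa\le1.$$
For sufficiently small $\epsilon_0$, we have $N\asymp N_0$.

**Regular trajectories.** Fix a window $W=\{\tau+1,\dots,\tau+2N\}\subseteq\{2,\dots,T\}$. Call a trajectory regular if $\kappa\le\|\theta_t\|\le3\kappa$ throughout $W$.

With probability bounded below by an absolute constant, $\|\theta_\tau\|\in[3\kappa/2,2\kappa]$. The process $(1-\epsilon)^{-(t-\tau)/2}\theta_t-\theta_\tau$ is a martingale independent of $\theta_\tau$, and its second moment on $W$ is $O(c_2\kappa^2)$. For small $c_2$, Doob's inequality keeps its norm below $\kappa/4$ with probability at least $1/2$, while $(1-\epsilon)^N\ge4/5$. A trajectory is thus regular with probability at least an absolute constant $p_0>0$.

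**Rotation.** Let $\theta'_t=\theta_t$ for $t\le\tau$. For $t>\tau$, let $\theta_t'$ be $\theta_t$ rotated through the angle $h\min\{1,(t-\tau)/N\}$.

The innovations are rotation invariant. The laws of the two trajectories therefore differ only in the means of $N$ transitions, each by at most $(h/N)\|\theta_t\|$. Their relative entropy is at most
$$N\cdot\frac{4\kappa^2(h/N)^2}{2\epsilon}=2c_3^2.$$
By Pinsker's inequality, their total variation distance is at most $c_3$.

**Testing.** Let $G(\theta)$ be the expected regret on $W$, conditional on the trajectory $\theta$. We claim that every regular trajectory satisfies
$$G(\theta)+G(\theta')\ge N\kappa h^2/10.\tag{25}$$
We may assume that $G(\theta)\le N\kappa h^2$, since otherwise there is nothing to prove.

If $u$ is the angle between the query and $\theta_t$, then $r_t=\|\theta_t\|(1-\cos u)$. On $W$, the squared difference between the two observation means is at most
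$$\|\theta_t\|^2\big(h|\sin u|+h^2/2\big)^2\le12\kappa h^2r_t+\tfrac92\kappa^2h^4 .$$
The relative entropy between the two laws of the history, through the end of $W$, is thus at most
$$\frac{12\kappa h^2G(\theta)+9N\kappa^2h^4}{2\sigma^2}\le\frac{11N\kappa^2h^4}{\sigma^2}\le\frac{11c_3^4}{\sigma^2}.$$
For small $c_3$, these laws have total variation distance at most $1/2$.

In the second half of $W$, the regrets of any query under $\theta$ and $\theta'$ sum to at least $2\kappa(1-\cos(h/2))\ge\kappa h^2/5$. Integrating over the common part of the two laws proves (25).

**Conclusion.** By (25), with probability at least $p_0$, one of $G(\theta)$ and $G(\theta')$ is at least $N\kappa h^2/20$. The probabilities of these two events differ by at most $c_3$. Taking $c_3\le p_0/2$ gives
$$\mathbb E_\kappa G(\theta)\ge p_0N\kappa h^2/80.$$
There are $\Omega(T/N)$ disjoint windows, and $\kappa h^2\asymp(\epsilon/\kappa)^{1/3}$. This proves (24), and the case $\kappa=1$ is the first claim.

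For $\kappa=\sqrt{\epsilon T}$, (24) gives $\mathbb E_\kappa[R_T]\ge B$, where $B$ is a positive constant times $T^{5/6}\epsilon^{1/6}$. Since $r_t\le2\|\theta_t\|$, we also have $\mathbb E_\kappa[R_T^2]\le16\kappa^2T^2$. The Paley–Zygmund inequality yields
$$\Pr\nolimits_\kappa(R_T\ge B/2)\ge\frac{B^2}{64\kappa^2T^2}.$$
In two dimensions, the density of $\mathcal N(0,\kappa^2I)$ with respect to $\mathcal N(0,I)$ is at most $\kappa^{-2}$. Under the original model, therefore,
$$\Pr(R_T\ge B/2)\ge\frac{B^2}{64T^2}=\Omega(1/T),$$
where the last step uses $\epsilon\ge T^{-2}$. ∎
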